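# PAC-Learning Adaptive Communicative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from one run of a network whose vertices decide, from the data they have received, whom to contact next. The communication graph is then correlated with the examples, and bounds for a given dependency graph do not apply. We prove a generalization bound for every such network, with no ergodicity, mixing or stationarity assumption. It involves only a subsampling complexity of the observed data, the size $m$ of the network, and the largest number $K$ of examples that one node reached in the realized graph. For $n$ examples and VC dimension $d$, the rate is $\sqrt{Kd/n}$ up to powers of $\log m$. For general classes the dependence on $m$ is necessary, and we find the exact threshold. Every uniform Glivenko–Cantelli class is learnable from adaptive networks of polynomial size and reach $n^{1-\Omega(1)}$. Under any superpolynomial size bound, some such class defeats every learner, even with reach two and noiseless labels.

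**Keywords:** PAC-Learnability, Adaptive Networks, Uniform Convergence

## 1 Introduction

In many networks the contacts depend on the data. A person who meets an infected neighbor changes whom they meet next, and a user who reads one account decides to follow another. We ask when one run of such a network is enough for learning.

He (2021) formulated PAC learning for communicative networks. Vertices exchange messages along a sequence of graphs, each active vertex produces a labeled example, and the risk of a hypothesis is its expected loss over the process. The bounds stated there involve the sets of vertices that a message can reach. They assume uniform geometric ergodicity, with a constant inversely proportional to the number of active vertices. That paper conjectures that weaker regularity conditions also give uniform convergence.

We show that small reachable sets suffice by themselves, even when the data choose the graph. They need not be bounded in advance: it is enough that they are small in the run that was observed. Let the network have $m$ nodes (vertex–timestamp pairs), of which $n$ are observed, and let $K$ be the largest number of observed nodes reached from one node. Our results are as follows.

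1. **A bound for every adaptive network** (Theorem 5). The generalization error is at most a confidence term plus a multiple of the error made by subsampling the observed data. For $K\le n^{1-\Omega(1)}$, the multiple can be taken of order $\log m/\log n$. This order is optimal (Theorem 8).
2. **Rates for VC classes** (Theorem 6). The rates are $\sqrt{Kd/n}$ in the agnostic case and $Kd/n$ in the realizable case, up to powers of $\log m$. For bounded reach, the leading agnostic term has no logarithm.
3. **An exact threshold** (Theorem 9). All uniform Glivenko–Cantelli classes remain learnable at bounded reach if and only if the network size is polynomially bounded. On fixed graphs the size plays no role, so this threshold is caused by adaptivity.

There are two difficulties. **(1)** Conditioning on the graph changes the risk and destroys the independence of the underlying randomness. Also, every two examples may have a common ancestor, so there may be no independent subsample. We replace symmetrization by a random walk on executions of the network. Each step keeps a few examples with everything they depend on, and redraws the rest. An entropy argument shows that the walk forgets its start quickly. **(2)** For the lower bound, we need a network in which no short sequence of overlapping executions joins two independent ones. We build it by letting disagreements on earlier messages decide who may read later ones.

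## 2 Related Works

Three lines of work are close to ours. The first assumes weak dependence. Yu (1994) treated mixing sequences by blocking. Dagan et al. (2019) studied learning under Dobrushin's condition, and Chen, Liang and Wang (2026) obtained the optimal VC rates under it. Abélès et al. (2024) let dependence decay with distance in a given graph. These hypotheses restrict the joint law of the sample. In our setting an example may be a deterministic function of the others.

The second line fixes a dependence structure. Janson (2004) and Usunier et al. (2006) use the fractional chromatic number of a dependency graph; see the survey of Zhang and Amini (2022). The closest results concern variables that read prescribed subsets of independent sources. Gavinsky et al. (2015) derived Chernoff bounds for them from Shearer's inequality (Chung et al., 1986; see also Finner, 1992). Wang, Guo and Ramon (2017) proved weighted versions and applied them to learning. We borrow from Gavinsky et al. the idea of conditioning on the bad event and measuring its relative entropy. In all these works the structure does not depend on the data.

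The third line studies adaptive queries to independent inputs, through revealment (Schramm and Steif, 2010) or through concentration for decision forests of limited depth (Beck et al., 2012; Alekseev et al., 2025). Benjamini, Schramm and Wilson (2005) constructed balanced functions that can be evaluated with each input unlikely to be read. If every observed node evaluates such a function, all examples coincide. Small *expected* reach is therefore insufficient, and we work with realized reach.

## 3 Preliminaries

All spaces are standard Borel, all maps are measurable, and function classes are countable. The letter $C$ denotes universal constants. We write $\mu f=\int f\,d\mu$.

### 3.1 Adaptive Networks

A *node* is a pair $(t,i)\in[T]\times V$ of a timestamp and a vertex. Put
$$m=T|V|,\qquad \ell=\lceil\log_2(2m)\rceil .$$
Note that $\ell\le m$.

**Definition 1 (Adaptive network).** Each node $s$ has a private seed $\xi_s$. The seeds are independent, with joint law $P$. A node reads its seed and then makes finitely many requests. Each request names a node with an earlier timestamp and returns that node's state. The next request, the decision to stop, and the node's own final state are functions of what it has seen. An *execution* is a value of $\xi=(\xi_s)_s$.

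If the requests are fixed in advance, the nodes of one timestamp are conditionally independent given the past, and each depends only on its neighbors. This is the Markov form of the two structural assumptions of He (2021). In our model information travels only through requests, so learning that a node has nothing to report also counts as a contact.

A fixed set $O$ of $n$ nodes is *observed*. Each $s\in O$ has a fixed weight $w_s>0$, with $\sum_s w_s=1$, and produces an example $Z_s=(X_s,Y_s)$ as a function of its state. He's weights are $1/(TN_t)$, where $N_t$ vertices are active at time $t$.

### 3.2 Reachable Sets

Draw an edge from $e$ to $s$ whenever $s$ requests $e$. Let $U_s(\xi)$ consist of $s$ and its ancestors in this graph.

**Definition 2 (Load and reach).** The load of a node $e$, the load of the execution, and its reach are
$$p_e(\xi)=\sum_{s\in O}w_s\mathbf 1\{e\in U_s(\xi)\},\qquad \Lambda=\max_e p_e,\qquad K=\max_e|\{s\in O:e\in U_s\}| .$$

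These quantities can be read from the communication log. We always have $\Lambda\ge 1/m$, and $\Lambda=K/n$ for equal weights.

### 3.3 Learning Theory

Let $\hat\mu=\hat\mu_\xi=\sum_s w_s\delta_{Z_s}$ and $\bar\mu=\mathbb E\hat\mu$. Hypotheses and labels take values in $[-1,1]$. The loss of $h$ is $f_h(x,y)=|h(x)-y|/2$, which is the zero–one loss for $\pm1$ values. The empirical risk and the risk are
$$\hat R(h)=\hat\mu f_h,\qquad R(h)=\bar\mu f_h .$$
Thus $R$ is the loss on a fresh run, in which the graph is also drawn afresh. Time-dependent hypotheses are covered by including the timestamp in $X_s$.

## 4 Complexity Measures

We state the results in the main text and give the proofs in the appendices.

### 4.1 Subsampling Complexity

For a class $\mathcal F$ of $[0,1]$-valued functions, define
$$\rho_1(\mu,\nu)=\sup_{f\in\mathcal F}|\mu f-\nu f|,\qquad \rho_{1/2}(\mu,\nu)=\sup_{f\in\mathcal F}\big|\sqrt{\mu f}-\sqrt{\nu f}\big| .$$
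Let $\rho$ be either pseudometric. Then $\rho\le1$, and $\rho^2$ is convex in each argument. Also
$$\rho(\mu,\nu)^2\le \mathrm{KL}(\mu\|\nu).\tag{1}$$
For $\rho_1$ this follows from Pinsker's inequality. For $\rho_{1/2}$ it follows from $\rho_{1/2}^2\le\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}$.

**Definition 3 (Subsampling complexity).** Let $\mu^{(q)}$ be the empirical measure of $q$ independent draws from $\mu$. Put
$$r_q(\mu)=\big(\mathbb E\,\rho(\mu^{(q)},\mu)^2\big)^{1/2}.$$

The number $r_q(\hat\mu)$ is a bootstrap quantity, determined by the observed examples. For $\rho_1$ it is at most twice the Rademacher complexity of a subsample of size $q$, plus $q^{-1/2}$.

### 4.2 Combinatorial Dimensions

We use three classical facts. First, if $\mathcal F$ is $\{0,1\}$-valued with VC dimension at most $d$, where $d\ge1$, then for every $\mu$
$$r_q(\mu)\le C\sqrt{d/q}\ \text{ for }\rho_1,\qquad r_q(\mu)\le C\sqrt{d\log(2q)/q}\ \text{ for }\rho_{1/2}.\tag{2}$$
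These are the VC and relative deviation inequalities (see Boucheron et al., 2005). Second, such a class has an $\varepsilon$-net in $L^1(\mu)$ of size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995).

Points $z_1,\dots,z_N$ are *$\gamma$-shattered* by $\mathcal H$ if there are levels $\theta_a$ with the following property. For each $A\subseteq[N]$, some $h\in\mathcal H$ has $h(z_a)\ge\theta_a+\gamma$ for $a\in A$ and $h(z_a)\le\theta_a-\gamma$ for $a\notin A$. The third fact is that $\mathcal H$ is a *uniform Glivenko–Cantelli* (uGC) class exactly when, for every $\gamma>0$, its $\gamma$-shattered sets have bounded size (Alon et al., 1997). By contraction, its loss class then satisfies $\sup_\mu r_q(\mu)\to0$ for $\rho_1$.

### 4.3 Information in a Transcript

A *query algorithm* reads distinct seeds one at a time, choosing each from the values read so far. Its *transcript* $\tau$ lists the seeds read and their values. Evaluating a node $s$ recursively is a query algorithm that reads exactly $U_s$, and its transcript determines $Z_s$. Write $Q_\tau$ for the law of the transcript when $\xi\sim Q$.

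**Lemma 4.** Consider finitely many query algorithms with transcripts $\tau_i$ and positive weights $w_i$ summing to one. Let $p_e(\xi)$ be the total weight of those that read $e$. If $\max_ep_e\le\lambda$ holds $Q$-almost surely, then
$$\sum_i w_i\,\mathrm{KL}(Q_{\tau_i}\|P_{\tau_i})\le 64\,\ell\lambda\,\big(\mathrm{KL}(Q\|P)+1\big).$$
For $n$ equal weights and $\lambda=k/n$ with $k$ a positive integer, $\ell$ can be replaced by $\min\{k,\ell\}$.

This is our substitute for Shearer's inequality. It needs the load bound only under $Q$, which is why realized loads suffice.

## 5 Consistency Guarantees

The excess risk of an empirical risk minimizer (ERM) is at most $2\sup_h|\hat R(h)-R(h)|$. We therefore bound $\rho(\hat\mu,\bar\mu)$.

### 5.1 Fixed Networks

For comparison, suppose the graph is deterministic, the weights are equal, and the reach is $k<n$. Choose $k+1$ disjoint random subsets of $O$, each of size $q=\lfloor n/(k+1)\rfloor$. At step $a$, keep the seeds on which the $a$-th subset depends and redraw the others.

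Every execution in this sequence has law $P$ and is independent of the subsets. Consecutive executions share a random subsample of size $q$. No seed is kept $k+1$ times, so the last execution is independent of the first. Jensen's inequality, the triangle inequality and Hoeffding's (1963) comparison of sampling with and without replacement give
$$\mathbb E\rho_1(\hat\mu,\bar\mu)\le2(k+1)\,\mathbb E\,r_q(\hat\mu).\tag{3}$$
So on fixed graphs of bounded reach, every uGC class is learnable, however large the network is.

### 5.2 Adaptive Networks

In an adaptive network, redrawing seeds changes who reads what, and a seed may be kept at every step. The following theorem accounts for this.

**Theorem 5 (Adaptive networks).** Fix any adaptive network, any class $\mathcal F$, a choice $\rho\in\{\rho_1,\rho_{1/2}\}$, and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\rho(\hat\mu,\bar\mu)\le 18\,L\,r_q(\hat\mu)+2\sqrt{\frac{\log(e\ell^3/\delta)}{q}}$$
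simultaneously for all $q\in\{1,2,4,\dots\}$ and $L\in\{1,\dots,\ell\}$ such that
$$64\,\ell\,q\,\Lambda\le2^{-\ell/L}.\tag{4}$$

Both the bound and condition (4) can be evaluated after the run. Two choices are useful. With $L=\ell$, we may take $q$ of order $1/(\ell\Lambda)$. With $q$ of order $\Lambda^{-1/2}$, we may take $L=O(\log m/\log(1/\Lambda))$, provided $64\ell\le\Lambda^{-1/4}$.

**Theorem 6 (VC classes).** Let the labels and hypotheses be $\pm1$-valued, and let $\mathcal H$ have VC dimension $d\ge1$. Put $u=d+\log(1/\delta)$.

(i) With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$|\hat R(h)-R(h)|\le C\sqrt{\ell^3\Lambda u},\qquad \Big|\sqrt{\hat R(h)}-\sqrt{R(h)}\Big|\le C\sqrt{\ell^4\Lambda u}.$$

(ii) Suppose the weights are equal, and fix an integer $k\ge1$. With probability at least $1-\delta$, either $K>k$ or
$$\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\le C\sqrt{\frac{k\min\{k,\ell\}\,u}{n}}+\frac{C\ell^4ku}{n}.$$

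In particular, every hypothesis with zero empirical risk has risk at most $C\ell^4\Lambda u$. A network of reach $k$ can repeat each of $n/k$ independent examples $k$ times, so (i) is optimal up to powers of $\ell$. For bounded $k$ and $n\ge\ell^8u$, part (ii) gives the independent-sample rate $\sqrt{u/n}$ up to a constant.

**Remark.** These bounds say nothing when one node reaches most of the sample. If the network forgets its past, they can be applied conditionally on the seeds up to some time preceding the observations. The early states are then constants, and only later edges count toward $\Lambda$. The conditional risk differs from $R$ by at most the weighted average of the total variation distances between the conditional and unconditional laws of single examples.

## 6 Limits of Learnability

Unlike (3), Theorem 5 depends on the size of the network. We show that it must.

In a network with two timestamps, the *view* of an observed node consists of its name, the nodes it requested, and their answers. Call two views adjacent if they occur in a common execution. Let $\partial$ be the resulting graph distance on all possible views. The views of one execution are within distance one of each other.

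**Lemma 7.** For all integers $n\ge3$ and $D\ge2$, there is an adaptive network with two timestamps, finite seed spaces and $n$ observed nodes such that:

(a) the reach is at most two in every execution;

(b) $D\log n\le\log m\le C\big(D\log n+D^2\log(D\log n)\big)$;

(c) for every view $x$, the probability that an execution contains a view within distance $D$ of $x$ is at most $1/n$.

**Theorem 8 (The factor $L$ is necessary).** Give this network equal weights, and let the examples be the views. There is a finite class $\mathcal F$ such that, for $\rho=\rho_1$, every execution satisfies
$$r_q(\hat\mu)\le\frac1D\ \text{ for all }q,\qquad \rho_1(\hat\mu,\bar\mu)\ge1-\frac1D-\frac1n .$$

Take $n$ large, $4\le D\le\log n/\log\log n$, and $q$ of order $\sqrt n$. Then $D$ has order $\log m/\log n$, Theorem 5 applies with $L=O(D)$, and its confidence term tends to zero. By Theorem 8, the coefficient of $r_q$ cannot be below $D/2$. So the order of $L$ is optimal in this range.

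The obstruction also applies to learners other than ERM. Fix $\alpha\in(0,1)$ and a function $M:\mathbb N\to\mathbb N$. Let $\mathcal N_n$ be the family of adaptive networks with $n$ equally weighted observed nodes, at most $M(n)$ nodes, and reach at most $n^{1-\alpha}$ in every execution.

**Theorem 9 (Polynomial size is the threshold).**

(i) If $\limsup_n\log M(n)/\log n<\infty$, then every uGC class $\mathcal H$ satisfies
$$\sup_{\mathcal N_n}\ \mathbb E\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\longrightarrow0 .$$

(ii) Otherwise there are a countable uGC class $\mathcal H$ and infinitely many $n$ with the following property. For every learner, some network in $\mathcal N_n$ has reach at most two, labels in $\{\pm1\}$ and $\min_{h\in\mathcal H}R(h)=0$, while the learner's output satisfies
$$\mathbb E R(\hat h)\ge\frac12-\frac1{2n}.$$
The learner may be randomized and improper, and may see the communication graph.

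## 7 Open Problems and Future Work

1. The class in Theorem 9(ii) is real-valued. By Theorem 6, binary VC classes are learnable at bounded reach whenever $\log m=o(n^{1/3})$. We do not know whether they need any restriction on $m$.
2. We do not know whether the factor $\min\{k,\ell\}$ in Theorem 6(ii) is necessary.
3. Our weights are fixed in advance. It would be useful to let the learner choose them after seeing the graph, while controlling the resulting bias.

## 8 Conclusions

The realized reach of a communicative network certifies generalization without ergodicity, even when the data determine the graph. For VC classes, adaptivity costs at most powers of $\log m$. For general uniform Glivenko–Cantelli classes, learnability is guaranteed exactly when the network has polynomial size.

## Appendix A. Proof of Lemma 4

Assume $\mathrm{KL}(Q\|P)<\infty$. By data processing we may also assume $\lambda<1$.

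A *situation* $v$ consists of an index $i$ and a partial transcript after which algorithm $i$ reads a further seed $e=e(v)$. Define a measure $\mathsf M$ on situations by
$$\mathsf M(B)=\sum_iw_i\,\mathbb E_Q\,\#\{\text{situations in }B\text{ met by algorithm }i\}.$$
Its total mass is $\mathbb E_Q\sum_ep_e\le m\lambda$.

Let $Q_v$ be the conditional law of $\xi$ given that $v$ is met. Let $f$ be the density of $\xi_e$ under $Q_v$ with respect to its law $P_e$ under $P$. For $j\ge0$ put
$$f_j(x)=f(x)\,\mathbb E_{Q_v}\big[(1-p_e)^j\mid\xi_e=x\big],\qquad a_j=\int f_j\,dP_e,\qquad \Delta_j(v)=\int\phi(f_j,a_j)\,dP_e,$$
where $\phi(y,a)=y\log(y/a)-y+a\ge0$. Thus $\Delta_j$ is $a_j$ times the relative entropy of the density $f_j/a_j$.

Under $P$, an unread seed has law $P_e$ given the transcript so far. By the chain rule, the left side of the lemma equals $\int\Delta_0\,d\mathsf M$.

**Step 1: running many algorithms.** We claim that
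$$\sum_{j\ge0}\int\Delta_j\,d\mathsf M\le\mathrm{KL}(Q\|P).\tag{5}$$
Draw indices $I_0,\dots,I_J$ from $w$, independently of each other and of $\xi\sim Q$. Run these algorithms in turn, answering repeated queries from memory. Given the indices, this is one query algorithm, so its transcript has relative entropy at most $\mathrm{KL}(Q\|P)$.

Expand that entropy by the chain rule. A situation $v$ in run $j$ contributes when none of the $j$ earlier runs has read $e(v)$. Given $\xi$ and $I_j$, this event has probability $(1-p_e(\xi))^j$. Given only $v$, it therefore has probability $a_j$, and on it $\xi_e$ has density $f_j/a_j$.

The chain rule also conditions on the earlier runs. By convexity, this can only increase the expected relative entropy. So run $j$ contributes at least $\int\Delta_j\,d\mathsf M$. Letting $J\to\infty$ proves (5).

**Step 2: approximating the constant function.** We use a finite Blaschke product. For a finite list of numbers $\beta\in(0,1)$, put
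$$B(z)=\prod_\beta\frac{1-\beta-z}{1-(1-\beta)z},\qquad F(z)=1-B(0)B(z)=\sum_{j\ge0}c_jz^j .$$
The series converges absolutely on the closed unit disk. Since $|B|=1$ on the unit circle, Parseval's identity gives
$$\|c\|_2^2=1-B(0)^2\le2\sum\beta .$$
At $z=1-p$, the factor indexed by $\beta$ equals $(p-\beta)/(\beta+p-\beta p)$. Its modulus is at most $1$ for $p\in[0,1]$, and at most $1/2$ for $p\in[\beta/2,\beta]$.

Under $Q_v$ we have $\min_iw_i\le p_e\le\lambda$. List the numbers $\lambda,\lambda/2,\lambda/4,\dots$ until they fall below $\min_i w_i$, and repeat each $\ell$ times. Then, $Q_v$-almost surely,
$$|F(1-p_e)-1|\le\varepsilon:=2^{-\ell},\qquad \|c\|_2^2\le4\ell\lambda.\tag{6}$$
For equal weights we may instead list $1/n,\dots,k/n$. This gives $\varepsilon=0$ and $\|c\|_2^2\le2k\lambda$.

**Step 3: a pointwise comparison.** Suppose first that $f(x)\ge4$. For $0\le j\le1/(2\lambda)$ we have $f_j\ge f/2$ and $a_j\le1$. Hence
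$$\phi(f_j,a_j)\ge\phi(f/2,1)\ge\phi(f,1)/7 .$$
The last inequality holds at $f=4$, and for larger $f$ by differentiation. There are at least $1/(2\lambda)$ such $j$, so $\phi(f,1)\le14\lambda\sum_j\phi(f_j,a_j)$.

Suppose next that $f(x)<4$. By (6), $|\sum_jc_jf_j-f|\le4\varepsilon$ and $|\sum_jc_ja_j-1|\le\varepsilon$. Also $\phi(y,a)\ge(y-a)^2/8$ for $y,a\le4$. By Cauchy–Schwarz,
$$\phi(f,1)\le(f-1)^2\le2\|c\|_2^2\sum_j(f_j-a_j)^2+50\varepsilon^2\le16\|c\|_2^2\sum_j\phi(f_j,a_j)+50\varepsilon^2 .$$

Integrate both cases over $x$ and $v$, and apply (5):
$$\int\Delta_0\,d\mathsf M\le\max\{14\lambda,16\|c\|_2^2\}\,\mathrm{KL}(Q\|P)+50\varepsilon^2m\lambda .$$
The two lists in Step 2 give the two assertions. ∎

## Appendix B. Proof of Theorem 5

Fix $q$, $L\le\ell$ and $r>0$. Put $\theta=2^{-\ell/L}$ and $\lambda=\theta/(64\ell q)$, so that $\theta\le1/2$ and $\theta^L\le1/(2m)$.

Let $G$ be any event of positive probability on which $\Lambda\le\lambda$ and $r_q(\hat\mu)\le r$. Write $P_G=P(\cdot\mid G)$ and $\Gamma=\log(1/P(G))$. We first prove
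$$\big(\mathbb E[\rho(\hat\mu,\bar\mu)^2\mid G]\big)^{1/2}\le9Lr+\sqrt{3(1+\Gamma)/q}.\tag{7}$$

**Step 1: a walk on executions.** Start with $\xi^0\sim P_G$. At step $a$, draw $q$ observed nodes $I^a\sim w^{\otimes q}$ independently of the past, and evaluate them on $\xi^{a-1}$. Let $\tau^a$ consist of $I^a$ and the joint transcript.

The law $P(\cdot\mid\tau^a)$ keeps the recorded seeds and redraws the others independently. Put $g(\tau)=P(G\mid\tau)$, and draw $\xi^a$ from $P(\cdot\mid\tau^a)$ conditioned on $G$.

This is a Gibbs update for $P_G$. Hence $g(\tau^a)>0$ almost surely, and both $(I^a,\xi^{a-1})$ and $(I^a,\xi^a)$ have law $w^{\otimes q}\otimes P_G$.

Write $\hat\mu_a=\hat\mu_{\xi^a}$. The examples at $I^a$ agree in the two executions, and they form a sample of size $q$ from each of $\hat\mu_{a-1}$ and $\hat\mu_a$. The triangle inequality gives
$$\big(\mathbb E\rho(\hat\mu_{a-1},\hat\mu_a)^2\big)^{1/2}\le2r.\tag{8}$$
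Also $\mathbb E[1/g(\tau^a)]\le1/P(G)$. By Jensen's inequality,
$$\mathbb E\log(1/g(\tau^a))\le\Gamma.\tag{9}$$

**Step 2: every seed is redrawn.** Let $E$ be the event that each seed is absent from at least one of $\tau^1,\dots,\tau^L$. The walk stays in $G$. So, given the past, a fixed seed is recorded at the next step with probability at most $q\lambda\le\theta$. Therefore
$$\Pr(E\mid\xi^0)\ge1-m\theta^L\ge1/2 .$$

Let $\Pr^*$ be the law obtained by drawing $\xi^0\sim P_G$ and then conditioning the rest of the walk on $E$. Its density with respect to the original law is at most $2$, and its transitions after step $L$ are unchanged. Put
$$Q_a={\Pr}^*(\xi^a\in\cdot\mid\xi^0),\qquad H_a=\mathbb E\,\mathrm{KL}(Q_a\|P).$$

**Step 3: the entropy at time $L$ is finite.** Fix $\xi^0$. Let $\mathsf F$ be the law of the first $L$ steps of the *free* walk, which omits the conditioning on $G$. Realize it with independent arrays $\zeta^1,\dots,\zeta^L\sim P$, giving seed $e$ the value $\zeta^a_e$ when it is redrawn at step $a$.

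On $E$, the endpoint is $(\zeta_e^{a(e)})_e$ for one of $L^m$ maps $a(\cdot)$. Each fixed map gives a vector of law $P$. Hence, for every event $B$,
$$\mathsf F(E,\ \xi^L\in B)\le L^mP(B).\tag{10}$$

Given $\xi^0$, the first $L$ steps under $\Pr^*$ have a density $\Phi\le2\cdot\mathbf 1_E\prod_{a\le L}g(\tau^a)^{-1}$ with respect to $\mathsf F$. Their relative entropy with respect to $\mathsf F(\cdot\mid E)$ is $\mathbb E^*[\log\Phi\mid\xi^0]+\log\mathsf F(E)$.

By (10), the endpoint under $\mathsf F(\cdot\mid E)$ has density at most $L^m/\mathsf F(E)$ with respect to $P$. Data processing now gives
$$\mathrm{KL}(Q_L\|P)\le\mathbb E^*[\log\Phi\mid\xi^0]+m\log L .$$
Averaging over $\xi^0$ and using (9), we obtain
$$H_L\le\log2+2L\Gamma+m\log L.\tag{11}$$

**Step 4: the entropy contracts.** Evaluating a $q$-tuple of nodes is a query algorithm. With weights $w^{\otimes q}$, these algorithms have load at most $q\lambda$ on $G$, and $Q_a$ is supported on $G$.

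Let $a\ge L$. By Lemma 4, the law of $\tau^{a+1}$ given $\xi^0$ has relative entropy at most $\theta(\mathrm{KL}(Q_a\|P)+1)$ with respect to its law under $P$. Given $\tau^{a+1}$, the law of $\xi^{a+1}$ has relative entropy $\log(1/g(\tau^{a+1}))$ with respect to $P(\cdot\mid\tau^{a+1})$. The chain rule, data processing and (9) give
$$H_{a+1}\le\theta(H_a+1)+2\Gamma .$$
Iterate this $2L$ times. Using (11), $\theta^{2L}\le1/(4m^2)$ and $L\le m$, we get
$$H_{3L}\le\frac{H_L}{4m^2}+1+4\Gamma\le2+5\Gamma .$$

**Step 5: proof of (7).** Let $\nu=\mathbb E^*[\hat\mu_{3L}\mid\xi^0]$. This is the law under $Q_{3L}$ of the example at a node drawn from $w$. By (1), data processing and Lemma 4,
$$\mathbb E\rho(\nu,\bar\mu)^2\le64\ell\lambda(H_{3L}+1)\le\frac\theta q(3+5\Gamma)\le\frac{3(1+\Gamma)}q .$$
By convexity of $\rho^2$ and (8),
$$\mathbb E\rho(\hat\mu_0,\nu)^2\le\mathbb E^*\rho(\hat\mu_0,\hat\mu_{3L})^2\le2(6Lr)^2\le(9Lr)^2 .$$
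The triangle inequality proves (7).

**Step 6: the tail bound.** Put $\delta'=\delta/\ell^3$, and consider
$$G=\Big\{\Lambda\le\lambda,\ \ r_q(\hat\mu)\le r,\ \ \rho(\hat\mu,\bar\mu)>9Lr+\sqrt{3\log(e/\delta')/q}\Big\}.$$
If $P(G)\ge\delta'$, then (7) is contradicted. So $P(G)<\delta'$.

Condition (4) forces $q\le m$, which leaves at most $\ell$ values of $q$. Take a union bound over these, over $L\le\ell$, and over $r\in\{1,1/2,\dots,2^{1-\ell}\}$.

The smallest such $r$ with $r\ge r_q(\hat\mu)$ is at most $2r_q(\hat\mu)+1/m$. Under (4), we have $9L/m\le9\ell\Lambda\le9/(128q)$. Since $\sqrt3+9/128<2$, the theorem follows. ∎

## Appendix C. Proof of Theorem 6

The loss class has VC dimension $d$. We prove both parts for any $\{0,1\}$-valued class $\mathcal F$ of VC dimension at most $d$.

**(i)** If $128\ell\Lambda>1$, the bounds are trivial. Otherwise take $L=\ell$, and let $q$ be the largest power of two not exceeding $1/(128\ell\Lambda)$. Then $1/q\le256\ell\Lambda$ and $\log(2q)\le\ell$. Apply Theorem 5 to each pseudometric with $\delta/2$, and use (2).

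**(ii)** Put $\eta=64k\min\{k,\ell\}/n$. For a fixed $[0,1]$-valued function $g$ and $x>0$, we claim
$$\Pr\Big(K\le k,\ \big|\sqrt{\hat\mu g}-\sqrt{\bar\mu g}\big|>\sqrt{\eta(1+x)}\Big)\le2e^{-x}.\tag{12}$$
Let $G$ be the part of this event on which the difference has a given sign, and suppose $P(G)>0$. The measure $\nu=\mathbb E[\hat\mu\mid G]$ satisfies the same one-sided inequality. By (1) and Lemma 4,
$$\eta(1+x)<\mathrm{KL}(\nu\|\bar\mu)\le\eta\big(1+\log(1/P(G))\big).$$
This proves (12). When $K\le k$ and the event in (12) fails,
$$|\hat\mu g-\bar\mu g|\le2\sqrt{\eta(1+x)\,\bar\mu g}+\eta(1+x).$$

For $0\le j\le\ell$, take a $2^{-j}$-net of $\mathcal F$ in $L^1(\bar\mu)$ of size at most $e^{Cdj}$. Let $\pi_jf$ be a nearest point to $f$ in this net. The positive and negative parts of $\pi_jf-\pi_{j-1}f$ have mean at most $3\cdot2^{-j}$.

Apply (12) to all these parts with $x=C'ju$, and to the single function $\pi_0f$ with $x=C'u$. For a large universal $C'$, the total failure probability is at most $\delta/2$. Off the failure event, $K\le k$ implies
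$$\sup_f|(\hat\mu-\bar\mu)\pi_\ell f|\le C\sum_{j=1}^{\ell}\big(\sqrt{2^{-j}j\eta u}+j\eta u\big)\le C\sqrt{\eta u}+C\ell^2\eta u .$$

Finally, $\bar\mu|f-\pi_\ell f|\le2^{-\ell}\le1/n$. The class $\{|f-f'|:f,f'\in\mathcal F\}$ has VC dimension $O(d)$ by Sauer's lemma. Apply the second bound of (i) to it with $\delta/2$. When $K\le k$, this gives $\hat\mu|f-\pi_\ell f|\le C\ell^4ku/n$ for all $f$. Adding the three contributions proves (ii). ∎

## Appendix D. Proof of Lemma 7

**The network.** Put $N=\lceil\log_2n\rceil$ and $B=8D^3N$. Call $0,\dots,D$ *positions*. A *script* of length $s\ge0$ is a list
$$\sigma=\big(i_0,\dots,i_D;\ (a_1,b_1,j_1),\dots,(a_s,b_s,j_s)\big).$$
Here $i_a\in[n]$ and $j_v\in[B]$, and the sets $\{a_v,b_v\}$ are distinct pairs of nonconsecutive positions. In particular $s\le\binom D2$. Write $\sigma^v$ for the script truncated after $v$ triples.

Let $H_\sigma$ be the complete graph on the positions with the listed pairs deleted. It contains the path $0,1,\dots,D$. Fix a shortest path $\Pi_\sigma$ from $0$ to $D$ in $H_\sigma$.

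At the first timestamp there is one node, called a *source*, for each script. Its state is a uniform string of $B$ bits. At the second timestamp there are $n$ observed nodes, called *readers*, and the remaining nodes do nothing.

Each reader goes through the scripts in order of length. Reader $i$ *qualifies* for position $a$ in $\sigma$ if $i_a=i$ and, for every $1\le v\le s$:

- if $a=a_v$, it has requested $\sigma^{v-1}$ and bit $j_v$ of the answer was $0$;
- if $a=b_v$, it has requested $\sigma^{v-1}$ and bit $j_v$ of the answer was $1$.

The reader requests $\sigma$ exactly when it qualifies for some position on $\Pi_\sigma$. Qualification is determined by the reader's view.

**(a)** In one execution, the two positions of a listed pair cannot both have a qualified reader, because they require opposite values of one bit. Three readers requesting $\sigma$ would therefore qualify for three distinct positions of $\Pi_\sigma$ that are pairwise adjacent in $H_\sigma$. A shortest path contains no such triple. So the reach is at most two.

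**(b)** The number $S$ of scripts satisfies
$$n^{D+1}\le S\le n^{D+1}(D^2B)^{D^2},$$
and $m=2S$. This proves (b). Since $3+5\log_2D\le4D$, we also have
$$\log_2(nS)\le2DN+D^2(4D+N)\le B.\tag{13}$$

**(c)** We show that two views within distance $D$ record the same answer from some source. Let $x_0,\dots,x_D$ be views such that consecutive ones are equal or adjacent, and let $i_a$ be the reader of $x_a$. Suppose that $x_0$ and $x_D$ disagree at every source that both record.

We construct scripts of every length in which each $x_a$ qualifies for position $a$. The script $(i_0,\dots,i_D)$ of length zero has this property.

Let $\sigma$ have the property. Every $x_a$ with $a\in\Pi_\sigma$ records the source $\sigma$. The views $x_0$ and $x_D$ record different answers, so the answers differ across some edge $\{a,b\}$ of $\Pi_\sigma$. This pair is not yet listed, since it is an edge of $H_\sigma$. It is nonconsecutive, since consecutive views occur in a common execution.

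Choose a bit $j$ at which the two answers differ, and order the pair so that $x_a$ has the value $0$. Appending $(a,b,j)$ gives a longer script with the same property. This contradicts the bound on the length of scripts.

Now fix a view $x$. If an execution contains a view within distance $D$ of $x$, then some source takes the value that $x$ records for it. By (13), this has probability at most $S2^{-B}\le1/n$. ∎

## Appendix E. Proof of Theorem 8

For each view $x$, put $f_x(y)=\max\{0,1-\partial(x,y)/D\}$. The views of one execution are within distance one of each other, so every $f_x$ varies by at most $1/D$ on them. Hence $r_q(\hat\mu)\le1/D$ for all $q$.

If $x$ is the view of the first reader, then $\hat\mu f_x\ge1-1/D$. Lemma 7(c) gives $\bar\mu f_x\le1/n$ for every $x$. ∎

## Appendix F. Proof of Theorem 9

**(i)** Suppose $M(n)\le n^A$ for large $n$. Take $L=\lceil4A/\alpha\rceil$, and let $q$ be the largest power of two not exceeding $n^{\alpha/2}$. For large $n$, every network in $\mathcal N_n$ has $L\le\ell$ and
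$$64\ell q\Lambda\le64\ell n^{-\alpha/2}\le\tfrac14n^{-\alpha/4}\le2^{-\ell/L}.$$
Apply Theorem 5 with $\delta=1/n$. The number $L$ is constant, $\sup_\mu r_q(\mu)\to0$, and the confidence term tends to zero. Since the deviation is at most one, (i) follows.

**(ii)** The construction adapts two known devices. Taking the logarithm of a distance makes it nearly tree-like, as in Gromov (1987); see also Talagrand (1993). Withholding a different bit from each designated set of views is the secret sharing idea of Ito, Saito and Nishizeki (1987).

**Step 1: a finite class.** Fix an integer $J\ge1$, put $D=2\cdot3^{J+1}$, and take the network of Lemma 7. A *link* is an ordered pair $c=(c_0,c_1)$ of views, called its ends, with $\partial(c_0,c_1)>D$. Put $\partial(x,c)=\min\{\partial(x,c_0),\partial(x,c_1)\}$.

An instance is a pair $z=(x,U)$ of a view and a set of links. For each set $g$ of links, define
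$$\operatorname{rad}_g(z)=\max\big(\{1\}\cup\{\partial(x,c):c\in g\triangle U\}\big),$$
$$\operatorname{sgn}_g(z)=(-1)^{|\{c\in g\triangle U\,:\ \partial(x,c_1)\le D/2\}|},$$
$$h_g(z)=\operatorname{sgn}_g(z)\,\psi(\operatorname{rad}_g(z)),\qquad\text{where }\ \psi(r)=\max\Big\{0,\,1-\frac{\log_3r}{J}\Big\}.$$
Let $\mathcal H_J$ be the class of all $h_g$. The class and its domain are finite.

**Step 2: no learner succeeds.** Let $N(x)=\{c:\partial(x,c)\le1\}$. In the network indexed by $g$, a reader with view $x$ produces
$$X=(x,\ g\setminus N(x)),\qquad Y=h_g(X).$$
Here $\operatorname{rad}_g(X)=1$, so $Y\in\{\pm1\}$ and $R(h_g)=0$. The views and the communication graph do not depend on $g$.

Choose $g$ uniformly at random. Let $x_1,\dots,x_n$ be the training views, and let $y$ be the view of a random reader in an independent execution. By Lemma 7(c), the pair $c=(x_1,y)$ is a link with probability at least $1-1/n$.

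Condition on views for which this holds. The link $c$ belongs to $N(y)$ and to every $N(x_i)$. So replacing $g$ by $g\triangle\{c\}$ changes no instance. It changes no training label, because $\partial(x_i,y)>D-1\ge D/2$. It does reverse the test label.

The test label is therefore uniform given the views, the training examples and the test instance. Every prediction has conditional expected loss at least $1/2$. Averaging over $g$ shows that some $g$ satisfies $\mathbb ER(\hat h)\ge(1-1/n)/2$.

**Step 3: for $\gamma\ge1/J$, no four points are $\gamma$-shattered.** Suppose that $z_a=(x_a,U_a)$, $a=1,\dots,4$, are $\gamma$-shattered at levels $\theta_a$. Put $\epsilon_a=1$ if $\theta_a\ge0$ and $\epsilon_a=-1$ otherwise. Call $g$

- *outer* at $a$ if $\epsilon_ah_g(z_a)\ge|\theta_a|+\gamma$;
- *inner* at $a$ if $\epsilon_ah_g(z_a)\le|\theta_a|-\gamma$.

Every pattern of outer and inner occurs. Define $r_a\in[1,3^J)$ by $\psi(r_a)=|\theta_a|+\gamma$. If $g$ is outer at $a$, then $\operatorname{sgn}_g(z_a)=\epsilon_a$ and $\operatorname{rad}_g(z_a)\le r_a$. Since $g\triangle g'=(g\triangle U_a)\triangle(g'\triangle U_a)$, we obtain:

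> (∗) If $g$ and $g'$ are both outer at $a$, then every link in $g\triangle g'$ has an end within $r_a$ of $x_a$, and an even number of these links satisfy $\partial(x_a,c_1)\le D/2$.

Let $g$ be outer at all four points. Let $g''$ be outer at $1,2,3$ and inner at $4$. Then $g\triangle g''$ contains a link. By (∗), for each $a\le3$ one of its two ends is within $r_a$ of $x_a$. Two indices use the same end. Name them $a$ and $b$ so that $r_a\le r_b$. Then
$$\partial(x_a,x_b)\le2r_b .$$

Let $g'$ be outer at $a$ and inner at $b$. By (∗), each link in $g\triangle g'$ has an end within $r_a$ of $x_a$, and hence within $3r_b\le D/2$ of $x_b$. Its other end is farther than $D/2$ from both $x_a$ and $x_b$.

For these links, the conditions $\partial(x_a,c_1)\le D/2$ and $\partial(x_b,c_1)\le D/2$ are therefore equivalent. The parity statement in (∗) gives $\operatorname{sgn}_{g'}(z_b)=\operatorname{sgn}_g(z_b)=\epsilon_b$.

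Also $g'\triangle U_b\subseteq(g\triangle U_b)\cup(g\triangle g')$, so $\operatorname{rad}_{g'}(z_b)\le3r_b$. Consequently
$$\epsilon_bh_{g'}(z_b)\ge\psi(3r_b)\ge|\theta_b|+\gamma-1/J>|\theta_b|-\gamma .$$
This contradicts the choice of $g'$.

**Step 4: one class for infinitely many sample sizes.** For fixed $J$, the network size in Lemma 7(b) is polynomial in $n$. Since $\limsup_n\log M(n)/\log n=\infty$, we can choose $n_1<n_2<\cdots$ so that the networks built for $(n_J,J)$ belong to $\mathcal N_{n_J}$.

Place the corresponding classes $\mathcal H_J$ on disjoint domains, and extend each hypothesis by zero. Let $\mathcal H$ be their union. Step 2 gives the lower bound at every $n_J$.

It remains to check that $\mathcal H$ is uGC. A hypothesis that is outer at a point is nonzero there. So a $\gamma$-shattered set lies in the domain of a single $\mathcal H_J$, and every hypothesis that is outer at one of its points belongs to $\mathcal H_J$. Step 3 uses only such hypotheses. Hence the set has at most three points if $J\ge1/\gamma$. The remaining values of $J$ are finitely many, and each has a finite domain. Thus $\gamma$-shattered sets have bounded size for every $\gamma>0$. ∎
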